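\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{\textbf{Exact and Efficient Tests of the Number of Regimes in Markov Regime Switching Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests of the number of regimes in Markov regime switching models are usually calibrated by a nonstandard limit distribution or by the bootstrap, with the transition probabilities kept away from the boundary. This paper shows that the null hypothesis of $M$ regimes can be tested exactly, for any $M\geq 1$, with no first-order loss of power. The rejection probability of our tests equals the nominal level at every sample size and every value of the nuisance parameters. The regime distributions may be normal or entirely unknown. Every test that is asymptotically a function of efficient scores has such an exact version, which is asymptotically equivalent to it at regular null points and under contiguous alternatives. In particular, exact tests attain the parametric and semiparametric power envelopes. For switching autoregressions with common slopes, we obtain a finite-sample lower confidence bound that eventually reaches the true number of regimes.
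\end{abstract}

\section{Introduction}

In a Markov regime switching model, an unobserved Markov chain selects the distribution of each observation. \citet{hamilton89} made these models a standard tool in macroeconomics and finance, and they are used throughout statistics under the name of hidden Markov models. Every application requires a choice of the number of regimes.

Testing this number is an irregular problem, because some parameters of the alternative are unidentified under the null and the information matrix is singular. \citet{hansen92}, \citet{chowhite07}, \citet{chp14}, and \citet{quzhuo21} study the null of one regime. \citet{ks18} [KS hereafter] analyze the likelihood ratio test of $M$ against $M+1$ regimes and show that, with normal regimes, contiguous alternatives can approach the null as slowly as $n^{-1/8}$. The guarantees in this literature are asymptotic. The likelihood ratio theory also needs a parametric density and transition probabilities bounded away from zero. Without such a bound the statistic diverges \citep{gk00}.

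This paper shows that the null hypothesis of $M$ regimes can be tested exactly and that exactness costs nothing to first order. Our tests are \emph{exactly similar}: they reject with probability $\alpha$ at every sample size, for every transition matrix and initial distribution, and for all regime distributions in the model. The chain may be reducible, periodic, or arbitrarily persistent, and regimes may coincide. We treat heteroscedastic normal, homoscedastic normal, and completely unrestricted regime distributions. The last case includes hidden Markov models on a finite alphabet.

The main result is Proposition \ref{P-main}. From any sequence of tests it constructs a single exactly similar sequence. The two are asymptotically equivalent at every regular null point at which the original has limiting size $\alpha$ and depends on the data, in the limit, only through scores orthogonal to the nuisance scores. Exact tests therefore attain the local power envelope. More generally, they attain every limiting power function that is unaffected by local changes in the nuisance parameters. For every $M$, they have power against the splitting of a normal regime at the rates $n^{-1/4}$ and $n^{-1/8}$ that KS find for $M=1$.

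Several papers give finite-sample procedures for related problems. \citet{dl17} construct Monte Carlo tests of one regime. \citet{rrd26} allow any $M$ by maximizing a simulated $p$-value over the nuisance parameters of a parametric model. That method, like the universal inference of \citet{wrb20}, bounds the rejection probability from above. \citet{lehericy19} estimates the order of a nonparametric hidden Markov model consistently. Exact conditional tests are available for the order of an \emph{observed} chain \citep{bm13,ph14}, but they rely on sufficient statistics, which give no such reduction when the chain is hidden. To our knowledge, exactly similar tests with full local power have not been available for $M\geq 2$, even in the normal model.

Our approach is algebraic. The conditional moments of the model are products of $M\times M$ matrices. We show that a polynomial relation among these products yields a bounded martingale difference that involves no unknown parameter. The main technical step (Proposition \ref{P-span}) is that the linear parts of these martingale differences are dense in the orthogonal complement of the nuisance scores. We then use the martingale to replicate any prescribed test of the Gaussian limit experiment.

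The ingredients have the following antecedents. Rank restrictions on the moments of hidden Markov models go back to \citet{gilbert59}, and moment determinants and ranks are used to count mixture components by \citet{lindsay89} and \citet{ks14}. The closest algebraic work is \citet{nv18}, who use polynomial identities of matrices to construct witnesses of the bond dimension of matrix product states, and who credit the connection to R.~Werner. Polarization is the device behind the $U$-statistics of \citet{hoeffding48}, and parameter-free moment conditions are central to functional differencing \citep{bonhomme12}. The proof of Proposition \ref{P-span} uses trace identities in the manner of \citet{procesi76} and the rigidity of matrix algebras \citep{hochschild45}. The replication step is the delta hedging argument for the central limit theorem in \citet{sv01}. See \citet{kvm25} for tests that are $[0,1]$-valued martingales.

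The scope is narrower than that of KS in one respect. Exact similarity and efficiency are proved for models without unknown regression coefficients. With autoregressive coefficients common to all regimes, we prove finite-sample validity and consistency but not efficiency, and we do not treat switching slopes. The power results are of first order, and we report no simulations.

The rest of the paper proceeds as follows. Section 2 sets out the notation and assumptions. Section 3 constructs the martingale differences, and Section 4 turns them into exactly similar tests. Section 5 derives the results on local power. Section 6 considers the selection of the number of regimes in autoregressive models. Section 7 contains the proofs and auxiliary results.

\section{Notation and assumptions}

Let $\one$ be the $M$-vector of ones, let $e_j$ be the $j$-th unit vector, and let $E_{ij}:=e_ie_j'$. Write $F\psi:=\int\psi\,dF$. Let $C$ denote a finite constant whose value may vary. A \emph{test} is a $[0,1]$-valued function of $(Y_1,\ldots,Y_n)$, interpreted as the probability of rejection. The level $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function, and $z_\alpha:=\Phi^{-1}(1-\alpha)$. All proofs are in the appendix.

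The null hypothesis of at most $M$ regimes is the following.

\begin{assumption}\label{A-null}
(a) $\{X_k\}_{k\geq0}$ is a Markov chain on $\{1,\ldots,M\}$ with an arbitrary transition matrix $P$ and an arbitrary initial distribution. (b) Given $\{X_k\}$, the observations $Y_k\in\RR^d$ are independent, and $Y_k$ has distribution $F_{X_k}$.
\end{assumption}

We consider three models. In the \emph{unrestricted} model, $F_1,\ldots,F_M$ are arbitrary. In the \emph{heteroscedastic normal} model, $d=1$ and $F_j=N(\mu_j,\sigma_j^2)$. In the \emph{homoscedastic normal} model, the variances are also equal. No bounds are placed on the parameters. Fix one of these models, write $\vartheta:=(P,F_1,\ldots,F_M)$, and let $\mathcal P$ be the set of null laws. A test $\phi$ is \emph{exactly similar} if $\E_\PP\phi=\alpha$ for every $\PP\in\mathcal P$.

Our statements on size use only Assumption \ref{A-null}. Local power is evaluated at the null laws that satisfy the next assumption, which we call \emph{regular}.

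\begin{assumption}\label{A-reg}
(a) $P$ is invertible and has positive entries, and the chain is stationary. (b) $F_1,\ldots,F_M$ are distinct and mutually absolutely continuous.
\end{assumption}

The $F_j$ need not be linearly independent, so binary observations are allowed for every $M$. For $M=2$, invertibility excludes only serially independent regimes.

Let $\mathcal F_k:=\sigma(X_j,Y_j:j\leq k)$. For $\kappa>0$, let $\mathcal P_\kappa$ be the set of stationary laws in $\mathcal P$ with $\min_{i,j}P_{ij}\geq\kappa$. Stationary processes are extended to doubly infinite time, and $\pi$ denotes the stationary distribution of the chain. A \emph{local function} $f$ is a square integrable function of finitely many observations, and $f[k]$ is its shift by $k$ periods. Define $\nu_n(f):=n^{-1/2}\sum_k(f[k]-\E f)$, where the sum is over the shifts that depend only on $Y_1,\ldots,Y_n$.

\section{Moment identities and exact martingale differences}\label{S-id}

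A \emph{letter} is the constant function $\iota\equiv1$ or one of the functions $\cos(t'y)$ and $\sin(t'y)$ with rational $t$. Let $\mathcal A$ be the real span of the letters. It separates finite signed measures and is dense in $L^2(F)$ for every distribution $F$. A \emph{word} $w=\psi_1\cdots\psi_\ell$ is a string of letters, and its value at date $k$ is
\[
w[k]:=\psi_1(Y_{k+1})\cdots\psi_\ell(Y_{k+\ell}).
\]
Let $\mathcal W:=\bigoplus_{\ell\geq0}\mathcal A^{\otimes\ell}$ be the algebra spanned by the words, with concatenation as the product. Its unit is the empty word $\emptyset$, whose value is 1. Values extend linearly to $\mathcal W$. Note that $w$ and $w\iota$ are different words with the same value.

Define an algebra homomorphism $A_\vartheta:\mathcal W\to\RR^{M\times M}$ by $A_\vartheta(\psi):=P\diag(F_1\psi,\ldots,F_M\psi)$ for $\psi\in\mathcal A$. Then $A_\vartheta(\iota)=P$, and the Markov property gives
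\begin{equation}\label{cond}
\E\big[w[k]\,\big|\,\mathcal F_k\big]=e_{X_k}'A_\vartheta(w)\one,\qquad w\in\mathcal W.
\end{equation}
For an arbitrary real $M\times M$ matrix $B$, define the linear functional
\[
m_{\vartheta,B}(w):=\tr\{BA_\vartheta(w)\}.
\]
The stationary moments $m_\PP(w):=\E_\PP w[0]$ correspond to $B=\one\pi'$. A nonlinear relation among the stationary moments need not have an unbiased sample analogue, because sample averages from a dependent series are correlated in a way that depends on $\vartheta$. The remedy is to require the relation to hold for every $B$.

\begin{definition}
An \emph{identity} of degree $p$ in the words $w_1,\ldots,w_r$ is a polynomial
\[
R(m)=\sum_{i_1,\ldots,i_p=1}^rR_{i_1\cdots i_p}\,m(w_{i_1})\cdots m(w_{i_p}),
\]
with coefficients symmetric in their indices, such that $R(m_{\vartheta,B})=0$ for every null $\vartheta$ and every $B$. Its \emph{gradient} at a stationary law $\PP$ is $c:=\sum_i\{\partial R/\partial m(w_i)\}(m_\PP)\,w_i\in\mathcal W$.
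\end{definition}

For example, the matrices $A_\vartheta(w)$ span at most $M^2$ dimensions, and the matrices $A_\vartheta(\psi)$ span at most $M$. Hence, for any $u_a,v_a,w_b\in\mathcal W$ and $\psi_b\in\mathcal A$,
\begin{equation}\label{minors}
\det\big[m(u_aw_bv_a)\big]_{a,b=0}^{M^2}\qquad\text{and}\qquad\det\big[m(u_a\psi_b)\big]_{a,b=0}^{M}
\end{equation}
are identities. Further identities are constructed in the proof of Proposition \ref{P-span}.

Multiplying an identity by $m(\emptyset)$ raises its degree without changing its gradient at null laws. Finitely many identities may therefore be given a common degree, and the gradients form a linear space. For a given degree and list of words, the identities form a finite-dimensional space. We fix a countable set $\mathcal R$ of identities that is dense in each of these spaces.

For an integer $L\geq1$, define the following elements of $\mathcal W$:
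\begin{equation}\label{D}
\overline w:=\frac1L\sum_{k=0}^{L-1}\iota^k\,w\,\iota^{L-1-k},\qquad
D:=\sum_{i_1,\ldots,i_p}R_{i_1\cdots i_p}\,\overline w_{i_1}\cdots\overline w_{i_p}.
\end{equation}
Thus $D[k]$ is obtained by replacing the $p$ moments in each term of $R$ with averages over $p$ consecutive segments of the sample. Let $\ell\geq1$ bound the lengths of the $w_i$, and set $N:=p(L+\ell)$. Then $D[k]$ is a function of $Y_{k+1},\ldots,Y_{k+N}$, and $|D[k]|\leq\sum|R_{i_1\cdots i_p}|$.

\begin{proposition}\label{P-mds}
Let $R$ be an identity. (a) $\E_\PP[D[k]\mid\mathcal F_k]=0$ for all $\PP\in\mathcal P$, $L\geq1$, and $k\geq0$. (b) For $\PP\in\mathcal P_\kappa$, the gradient satisfies $A_\vartheta(c)=0$, and
\[
\E_\PP\Big|D[0]-\frac1N\sum_{k=0}^{N-\ell}c[k]\Big|^2\leq\frac{C}{N^2},
\]
where $C$ does not depend on $L$ or on $\PP\in\mathcal P_\kappa$.
\end{proposition}

\section{Exactly similar tests}\label{S-test}

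The distribution of $D$ still depends on the nuisance parameters. We obtain a test of known size by using $D$ to drive a martingale that starts at $\alpha$ and stays in $[0,1]$.

A \emph{design} consists of a vector $R=(R^1,\ldots,R^q)'$ of identities, with a common degree and common words, and a function $\chi:\RR^q\to[\eta,1-\eta]$, $\eta>0$, with bounded derivatives up to order four. Let $D$ and $c$ be the corresponding vectors, and let $b_R$ be a bound on $|D|$ that does not depend on $L$. By Proposition \ref{P-mds}(b) and (\ref{cond}), the long-run variance of $c$ is the finite sum
\[
\Sigma:=\sum_{|k|<\ell}\E\,c[0]c[k]',
\]
which is a polynomial in finitely many moments. Let $\hat\Sigma$ be its plug-in estimate from the first $\lceil\sqrt n\rceil$ observations, projected on the positive semidefinite matrices.

Let $\mathsf N_\Sigma$ be a $N(0,\Sigma)$ vector. We rescale $\chi$ to have mean $\alpha$ by setting
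\[
\bar\chi_\Sigma:=\E\chi(\mathsf N_\Sigma),\qquad
\theta_\Sigma:=\min\Big\{\frac{\alpha}{\bar\chi_\Sigma},\frac{1-\alpha}{1-\bar\chi_\Sigma}\Big\},\qquad
\chi_\Sigma:=\alpha+\theta_\Sigma(\chi-\bar\chi_\Sigma).
\]
Then $\theta_\Sigma\leq1$, and $\chi_\Sigma$ takes values in $[\eta',1-\eta']$, where $\eta':=\eta\min\{\alpha,1-\alpha\}$. Moreover, $\sup|\chi_\Sigma-\chi|\leq C|\bar\chi_\Sigma-\alpha|$, with $C$ depending only on $\alpha$. Holding $\hat\Sigma$ fixed, define
\[
u(s,x):=\E\chi_{\hat\Sigma}\big(x+\sqrt{1-s}\,\mathsf N_{\hat\Sigma}\big),\qquad 0\leq s\leq1.
\]
The test is computed as follows.
\begin{enumerate}
\item Set $L:=\lceil n^{1/4}\rceil$, $K:=\lfloor(n-\lceil\sqrt n\rceil)/N\rfloor$, and $k_b:=\lceil\sqrt n\rceil+(b-1)N$.
\item For $b=1,\ldots,K$, compute $\xi_b:=\sqrt{N/K}\,D[k_b]$ and $x_b:=x_{b-1}+\xi_b$, starting from $x_0:=0$.
\item Set $V_0:=\alpha$. If the distance from $V_{b-1}$ to $\{0,1\}$ is at least $b_R\sqrt{N/K}\sup|\nabla\chi|$, set
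\[
V_b:=V_{b-1}+\nabla_xu\big((b-1)/K,x_{b-1}\big)'\xi_b.
\]
Otherwise, set $V_b:=V_{b-1}$.
\item Reject with probability $\phi_n^{R,\chi}:=V_K$.
\end{enumerate}
If $n$ is too small for these quantities to be defined, set $\phi_n^{R,\chi}:=\alpha$.

\begin{proposition}\label{P-hedge}
For every design, (a) $\phi_n^{R,\chi}$ is exactly similar for every $n$, and (b) for every $\kappa>0$,
\[
\sup_{\PP\in\mathcal P_\kappa}\E_\PP\big|\phi_n^{R,\chi}-\chi_\Sigma(\nu_n(c))\big|\to0.
\]
\end{proposition}

Computing the test requires no estimate of a regime switching model.

\section{Asymptotic power under local alternatives}\label{S-power}

\subsection{The span of the identities}

Fix a regular law $\PP^*$. For local functions, define $\langle f,g\rangle:=\sum_k\cov(f,g[k])$, and let $\mathcal H$ be the resulting Hilbert space, with norm $\|\cdot\|$. By Lemma \ref{L-mix}(b), the values of the elements of $\mathcal W$ are dense in $\mathcal H$. For $S\in\mathcal H$, let $\nu_n(S):=\nu_n(f_n)$, where the local functions $f_n$ tend to $S$ so slowly that $\E\{\nu_n(S)-\nu_n(f)\}^2\to\|S-f\|^2$ for every local $f$. A sequence of laws $Q_n$ of $(Y_1,\ldots,Y_n)$ has \emph{score} $S$ if
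\begin{equation}\label{LAN}
\log\frac{dQ_n}{d\PP^*}=\nu_n(S)-\frac12\|S\|^2+o_p(1)\quad\text{under }\PP^*.
\end{equation}

A \emph{null path} is a family of stationary laws, indexed by small $h$, with transition matrix $P+h\dot P$, where $\dot P\one=0$. In the unrestricted model, its regime distributions are $(1+ha_j)\,dF_j$, with $a_j$ bounded and $F_ja_j=0$. In the normal models, they are $N(\mu_j+h\dot\mu_j,\sigma_j^2+h\dot v_j)$, with equal $\dot v_j$ in the homoscedastic case. Lemma \ref{L-score} shows that the laws at $h=n^{-1/2}$ have a score and that these scores form a linear space. Let $\mathcal T$ be its closure, and let $S^\perp$ denote the projection of $S$ on $\mathcal T^\perp$. The elements of $\mathcal T^\perp$ are the efficient scores.

The next proposition shows that the identities miss none of them.

\begin{proposition}\label{P-span}
In each of the three models and at every regular $\PP^*$, the gradients of the identities in $\mathcal R$ form a dense subset of $\mathcal T^\perp$.
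\end{proposition}

\subsection{Exact versions of asymptotic tests}

\begin{definition}
A sequence of tests $\phi_n$ is \emph{score-based} at $\PP^*$ if $\E_{\PP^*}\phi_n\to\alpha$ and, for every $\delta>0$, there are $S_1,\ldots,S_q\in\mathcal T^\perp$ and a continuous $g:\RR^q\to[0,1]$ such that
\[
\limsup_{n\to\infty}\E_{\PP^*}\big|\phi_n-g\big(\nu_n(S_1),\ldots,\nu_n(S_q)\big)\big|<\delta.
\]
\end{definition}

The following proposition is our main result.

\begin{proposition}\label{P-main}
Fix $M\geq1$ and one of the three models. For every sequence of tests $\phi_n$, there is a sequence of tests $\phi_n^\dagger$ with the following properties.

(a) $\E_\PP\phi_n^\dagger=\alpha$ for every $n$ and every $\PP\in\mathcal P$.

(b) At every regular $\PP^*$ at which $\phi_n$ is score-based, $\phi_n^\dagger-\phi_n\to0$ in probability, both under $\PP^*$ and under every sequence of laws contiguous to $\PP^*$.
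\end{proposition}

The sequence $\phi_n^\dagger$ does not depend on $\PP^*$, and its construction does not use the limit distribution of the original statistic. It spends a vanishing fraction of the sample on finding the design that best imitates $\phi_n$ and applies that design to the remaining observations.

\begin{remark}
Suppose that a statistic equals $\sup_{S\in\mathcal S}\max\{\nu_n(S),0\}^2+o_p(1)$, where $\mathcal S\subset\mathcal T^\perp$ is totally bounded and $\nu_n$ is stochastically equicontinuous on $\mathcal S$. Suppose also that its critical value converges in probability to a continuity point of the limit law with upper tail probability $\alpha$. Approximating $\mathcal S$ by finite sets shows that the test is score-based. Quadratic expansions of the kind used by KS give the likelihood ratio statistic this form. Proposition \ref{P-main} applies wherever such an expansion holds; we do not rederive one here.
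\end{remark}

\begin{remark}
Randomization can be avoided. By Markov's inequality, rejecting when $\phi_n^\dagger\geq0.99$ has size at most $\alpha/0.99$ for every $n$ and every null law. If $\phi_n$ is nonrandomized, then in the setting of part (b) this rule agrees with $\phi_n$ with probability approaching one.
\end{remark}

The upper bound in part (a) of the next corollary is the usual power envelope \citep{chs96}. What is new is that an exactly similar test attains it.

\begin{corollary}\label{C-env}
Let $\PP^*$ be regular.

(a) Let $Q_n$ have score $S$. If the tests $\phi_n$ have asymptotic level $\alpha$ along every null path at $h=n^{-1/2}$, then $\limsup\E_{Q_n}\phi_n\leq\Phi(\|S^\perp\|-z_\alpha)$. There is an exactly similar sequence whose power converges to this bound.

(b) Let $\phi_n$ be any tests whose power against every sequence with score $S$ converges to $\beta(S)$, for all $S\in\mathcal H$. If $\beta(0)=\alpha$ and $\beta(S)=\beta(S^\perp)$ for all $S$, then some exactly similar sequence has the same limiting power function.
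\end{corollary}

\subsection{Splitting a normal regime}

Let $\PP^*$ be regular with normal regimes. We form alternatives with $M+1$ regimes by attaching a label $\zeta_k\in\{-1,1\}$ to regime 1. The label is a fair coin on each entry into regime 1. While the chain stays there, the label keeps its sign from one period to the next with probability $(1+\varrho)/2$. For $h\neq0$, consider the stationary laws in which regime 1 with label $\zeta$ has distribution
\begin{align*}
H_{1n}^a:&\quad N(\mu_1+\lambda_n\zeta,\ \sigma_1^2),&&\lambda_n=hn^{-1/4},\quad 0<|\varrho|<1,\\
H_{1n}^b:&\quad N(\mu_1+\lambda_n\zeta,\ \sigma_1^2-\lambda_n^2),&&\lambda_n=hn^{-1/8},\quad\varrho=0.
\end{align*}

\begin{corollary}\label{C-split}
For every $M\geq1$, (a) there are tests that are exactly similar in the unrestricted model and have limiting power greater than $\alpha$ under $H_{1n}^a$, and (b) there are tests that are exactly similar in the heteroscedastic normal model and have limiting power greater than $\alpha$ under $H_{1n}^b$. In both cases the limiting power tends to 1 as $|h|\to\infty$.
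\end{corollary}

A restriction on the regime distributions is necessary in part (b), because $H_{1n}^b$ belongs to the unrestricted null.

\section{Selecting the number of regimes in autoregressive models}\label{S-select}

Now let $U_k(\gamma):=Y_k-\varpi(Y_{k-1},\ldots,Y_{k-s},W_k;\gamma)$, where $W_k$ is a covariate and $\varpi$ is continuous in $\gamma$ on a compact set $\Gamma$. Suppose that, for some $\gamma^*\in\Gamma$, the errors $U_k:=U_k(\gamma^*)$ satisfy Assumption \ref{A-null} with $M^*$ regimes. This covers both models in the empirical application of KS, with arbitrary error distributions.

For each $M$, enumerate by $i=1,2,\ldots$ the triples $(R,L,\eta)$ in which $R\in\mathcal R$ is an identity of the unrestricted $M$-regime model, $L\geq1$, and $\eta$ is rational with $|\eta|b_R\leq1/2$. Compute $D$ from the residuals $U_k(\gamma)$, and set
\[
\mathcal E_n^i(M,\gamma):=\prod_{b=1}^{\lfloor n/N\rfloor}\big(1+\eta D[(b-1)N]\big).
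\]
The pair $(M,\gamma)$ is \emph{discarded} by date $n$ if $\mathcal E_k^i(M,\gamma)\geq2^i/\alpha$ for some $i,k\leq n$. Let $\hat M_n$ be the smallest $M$ for which some pair $(M,\gamma)$ has not been discarded, with $\hat M_n:=\infty$ if there is none.

\begin{assumption}\label{A-AR}
(a) $Y_k$ is the stationary solution of $Y_k=\sum_{i=1}^s\gamma_i^*Y_{k-i}+U_k$, and $\{U_k\}$ satisfies Assumption \ref{A-reg}. (b) For every $\gamma\in\Gamma$, the polynomial $1-\sum_i\gamma_iz^i$ has no zero with $|z|\leq1$. (c) If $s\geq1$, then $U_k$ is scalar, integrable, and has unbounded support.
\end{assumption}

\begin{proposition}\label{P-select}
(a) $\PP(\hat M_n\leq M^*\text{ for all }n)\geq1-\alpha$. (b) Under Assumption \ref{A-AR}, almost surely $\hat M_n\geq M^*$ for all large $n$. Hence, with probability at least $1-\alpha$, $\hat M_n$ never exceeds $M^*$ and eventually equals it.
\end{proposition}

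\section{Appendix}

\subsection{Proof of propositions and corollaries}

\begin{proof}[Proof of Proposition \ref{P-mds}]
Fix a null $\vartheta$ and write $A=A_\vartheta$. The form
\begin{equation}\label{polar}
(B_1,\ldots,B_p)\mapsto\sum R_{i_1\cdots i_p}\prod_{b=1}^p\tr\{B_bA(w_{i_b})\}
\end{equation}
is multilinear and symmetric, and it vanishes when $B_1=\cdots=B_p$. By polarization, it vanishes identically. Each entry of $A(\overline w)=L^{-1}\sum_kP^kA(w)P^{L-1-k}$ equals $\tr\{BA(w)\}$ for a matrix $B$ that does not depend on $w$. The $(j_0,j_p)$ entry of $A(D)$ is
\[
\sum_{j_1,\ldots,j_{p-1}}\ \sum_{i_1,\ldots,i_p}R_{i_1\cdots i_p}\prod_{b=1}^pA(\overline w_{i_b})_{j_{b-1}j_b},
\]
which is a sum of values of (\ref{polar}). Hence $A(D)=0$, and part (a) follows from (\ref{cond}).

For part (b), differentiating $R(m_{\vartheta,\one\pi'+hB})=0$ at $h=0$ gives $\tr\{BA(c)\}=0$ for all $B$, so $A(c)=0$. Let $\hat m_b(w)$ be the average of $w[k]$ over $(b-1)L\leq k<bL$. The value of $\overline w_{i_1}\cdots\overline w_{i_p}$ is a product of $p$ averages. The $b$-th of these runs over $L$ consecutive dates that start within $p(\ell+1)$ of $(b-1)L$. Since words are bounded, we have, for all data,
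\begin{equation}\label{D-avg}
D[0]=\sum R_{i_1\cdots i_p}\,\hat m_1(w_{i_1})\cdots\hat m_p(w_{i_p})+O(1/L).
\end{equation}
Expand the right-hand side around $m_\PP$. We have $R(m_\PP)=0$ and $m_\PP(c)=0$, so symmetry of the coefficients gives
\[
D[0]=\frac1p\sum_{b=1}^p\hat m_b(c)+O\Big(\frac1L+\max_{b,i}|\hat m_b(w_i)-m_\PP(w_i)|^2\Big).
\]
The first term differs from $N^{-1}\sum_{k=0}^{N-\ell}c[k]$ by $O(1/L)$. The remainder has second moment $O(L^{-2})$ by Lemma \ref{L-mix}(c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{P-hedge}]
Because $|\nabla_xu|\leq\sup|\nabla\chi|$, the rule in Step 3 keeps $V_b$ in $[0,1]$. The coefficient of $\xi_b$ in $V_b-V_{b-1}$ is bounded and $\mathcal F_{k_b}$-measurable. By Proposition \ref{P-mds}(a), $V_b$ is a martingale under every $\PP\in\mathcal P$. This proves part (a).

In the proof of part (b), all bounds are uniform over $\mathcal P_\kappa$. The matrices $\Sigma$ and $\hat\Sigma$ are bounded, and $\E|\hat\Sigma-\Sigma|\to0$ by Lemma \ref{L-mix}(b). Define $\bar\xi_b:=(NK)^{-1/2}\sum_{k=k_b}^{k_b+N-\ell}c[k]$. Since $\E[c[k]\mid\mathcal F_k]=0$, the $\bar\xi_b$ are martingale differences. For the same reason, the products $c[j]c[k]'$ with $|j-k|\geq\ell$ do not contribute to their conditional variance. Proposition \ref{P-mds}(b) and Lemma \ref{L-mix}(a) and (c) therefore give
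\begin{equation}\label{bounds}
\E|\xi_b-\bar\xi_b|^2\leq\frac C{NK},\qquad
\E|\bar\xi_b|^4\leq\frac C{K^2},\qquad
\E[\bar\xi_b\bar\xi_b'\mid\mathcal F_{k_b}]=\frac{\Sigma+O(1/N)}K.
\end{equation}
In addition, $|\xi_b|\leq Cn^{-1/4}$.

The function $u$ satisfies $\partial_su+\frac12\tr(\hat\Sigma\nabla_x^2u)=0$ and $u(0,0)=\alpha$. Write $u_b:=u(b/K,x_b)$, and similarly for its derivatives. Taylor's theorem gives
\[
u_b-u_{b-1}=\nabla_xu_{b-1}'\xi_b+\tfrac12\tr\big\{\nabla_x^2u_{b-1}(\xi_b\xi_b'-\hat\Sigma/K)\big\}+O\big(|\xi_b|^3+|\xi_b|/K+K^{-2}\big).
\]
The remainders have expected absolute sum $O(n^{-1/4})$. By (\ref{bounds}), replacing $\xi_b\xi_b'$ with $\bar\xi_b\bar\xi_b'$ in the second term has expected total cost $O(N^{-1/2})$. After this replacement, the partial sums of the second term consist of a martingale with variance $O(1/K)$ and a drift bounded by $C(N^{-1}+|\hat\Sigma-\Sigma|)$. Doob's inequality yields
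\begin{equation}\label{track}
\E\max_{b\leq K}\Big|u_b-\alpha-\sum_{a\leq b}\nabla_xu_{a-1}'\xi_a\Big|\to0.
\end{equation}

Recall that $u_b\in[\eta',1-\eta']$. For large $n$, on the event that the maximum in (\ref{track}) is less than $\eta'/2$, induction on $b$ shows that the first case of Step 3 always applies. Hence $\E|V_K-\chi_{\hat\Sigma}(x_K)|\to0$.

Finally, $\sum_b(\xi_b-\bar\xi_b)$ has variance $O(1/N)$. The sum $\sum_b\bar\xi_b$ omits $o(n)$ of the terms of $\nu_n(c)$, and $NK/n\to1$. Thus $\E|x_K-\nu_n(c)|^2\to0$. Part (b) follows because $\chi_\Sigma(x)$ is uniformly continuous in $(\Sigma,x)$ for bounded $\Sigma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P-span}]
Write $A^*$ and $m^*$ for $A_\vartheta$ and $m_\PP$ at $\PP^*$. An identity vanishes at the stationary moments of every law on a null path. Differentiating along the path and using Lemma \ref{L-score} shows that its gradient lies in $\mathcal T^\perp$.

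Conversely, let $S\in\mathcal H$ be orthogonal to the gradient of every identity. Since the gradients form a linear space in which those from $\mathcal R$ are dense, it suffices to show that $S\in\mathcal T$.

Define $\dot m(w):=\langle S,w[0]\rangle$. We keep track of first-order terms with the ring of dual numbers $\DD:=\{a+b\eps:a,b\in\RR\}$, in which $\eps^2=0$. An element of $\DD$ is invertible if $a\neq0$. Put $m_\eps:=m^*+\eps\dot m$, and let $\mathcal V:=\{m_{\vartheta,B}\}$, with $\vartheta$ null and $B$ arbitrary. Because $\mathcal V$ is a cone, the homogeneous components of a polynomial that vanishes on $\mathcal V$ are identities. An identity with gradient $c$ satisfies $R(m_\eps)=R(m^*)+\eps\dot m(c)=0$. Therefore,
\begin{equation}\label{transfer}
\text{every polynomial that vanishes on $\mathcal V$ vanishes at $m_\eps$.}
\end{equation}
We use (\ref{transfer}) to show that $m_\eps$ is the moment functional of a null model with parameters in $\DD$.

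\emph{Step 1: recovering the matrices from the moments.}
Choose $\psi_0\in\mathcal A$ such that the numbers $F_j\psi_0$ are distinct. The range of $A^*$ is an algebra that contains $I$ and $P$, and hence $P^{-1}$. It therefore contains $\diag(F_j\psi_0)$, every $E_{ii}$, and every $E_{ii}PE_{jj}=P_{ij}E_{ij}$. Thus $A^*$ is onto. Choose $x_{ij}\in\mathcal W$ with $A^*(x_{ij})=E_{ij}$, and write $a$ for a pair $(i,j)$.

For a linear functional $m$ on $\mathcal W$, let $H_m(w)$ be the $M^2$-vector with entries $m(x_{ii}wx_{jj})/\pi_i$. Let $G_m$ be the matrix with columns $H_m(x_a)$. When $G_m$ is invertible, put
\[
Z_m(w):=G_m^{-1}H_m(w).
\]
At $m^*$ we have $G_{m^*}=I$ and $Z_{m^*}(w)_{ij}=A^*(w)_{ij}$.

Suppose that $m=m_{\vartheta,B}\in\mathcal V$ and $\det G_m\neq0$. Then $H_m(w)$ is the image of $A_\vartheta(w)$ under a linear map from $\RR^{M\times M}$ to $\RR^{M^2}$. This map sends the $A_\vartheta(x_a)$ to a basis, so it is bijective and the $A_\vartheta(x_a)$ form a basis. Hence $A_\vartheta(w)=\sum_aZ_m(w)_aA_\vartheta(x_a)$. It follows that, for all $u,w,v\in\mathcal W$,
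\begin{align}
m(uwv)&=\sum_aZ_m(w)_a\,m(ux_av),\label{rel1}\\
\tr A_\vartheta(w)&=\tau_m(w):=\frac1M\sum_aZ_m(wx_a)_a.\label{rel2}
\end{align}
Equation (\ref{rel2}) holds because left multiplication by a matrix has $M$ times the trace of that matrix.

Statement (\ref{transfer}) extends to rational functions whose denominator is a power of $\det G_m$ and which vanish on $\mathcal V$ wherever they are defined. Indeed, the numerator times $\det G_m$ vanishes on all of $\mathcal V$, and $\det G_{m_\eps}$ is invertible in $\DD$. In particular, (\ref{rel1}) holds for $m_\eps$.

\emph{Step 2: a matrix representation of $m_\eps$.}
Extend $m_\eps$ linearly to $\mathcal W\otimes\DD$, and define the two-sided ideal
\[
J:=\{w:m_\eps(uwv)=0\text{ for all }u,v\}.
\]
By (\ref{rel1}), the $x_a$ span the quotient algebra $(\mathcal W\otimes\DD)/J$ over $\DD$. Because $G_{m_\eps}$ is invertible, they form a basis, and the coordinates of $w$ are $Z_{m_\eps}(w)$. Identify the quotient with $\DD^{M\times M}$ as a module by $x_{ij}\mapsto E_{ij}$. Modulo $\eps$, the class of $w$ is $A^*(w)$. For real matrices $U$ and $V$, the product in the quotient therefore has the form $U*V=UV+\eps\,\omega(U,V)$, with $\omega$ bilinear.

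Associativity gives
\[
T\omega(U,V)-\omega(TU,V)+\omega(T,UV)-\omega(T,U)V=0.
\]
Take $T=E_{1i}$, multiply on the left by $E_{i1}$, and sum over $i$. Put $g(U):=\sum_iE_{i1}\omega(E_{1i},U)$. Since $\sum_iE_{i1}\otimes E_{1i}U=\sum_iUE_{i1}\otimes E_{1i}$, we obtain
\[
\omega(U,V)=Ug(V)-g(UV)+g(U)V.
\]
Hence $U\mapsto U-\eps g(U)$, extended $\DD$-linearly, is an isomorphism from the ordinary matrix algebra $\DD^{M\times M}$ onto the quotient.

We thus have a surjective homomorphism $A_\eps:\mathcal W\otimes\DD\to\DD^{M\times M}$ with kernel $J$, which equals $A^*$ modulo $\eps$. As $m_\eps$ vanishes on $J$, there is a matrix $B_\eps$ with
\begin{equation}\label{rep}
m_\eps(w)=\tr\{B_\eps A_\eps(w)\}.
\end{equation}
The argument for (\ref{rel2}) also gives $\tr A_\eps(w)=\tau_{m_\eps}(w)$.

Now consider any matrix equation that is built from the $A_\vartheta(w)$ by sums, products, and traces and that holds for every null $\vartheta$. \emph{Such an equation also holds for $A_\eps$.} To see this, multiply it by $A_\vartheta(x_a)$ and take the trace. The result is a polynomial equation in traces. By (\ref{rel2}) and Step 1, it holds for the numbers $\tau_{m_\eps}(w)=\tr A_\eps(w)$. Since the $A_\eps(x_a)$ form a basis, the matrix equation follows. By the Newton and Cayley--Hamilton formulas, such equations may involve determinants and adjugates.

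\emph{Step 3: the regime structure.}
Put $P_\eps:=A_\eps(\iota)=P+\eps\dot P$, which is invertible, and $\Delta(\psi):=P_\eps^{-1}A_\eps(\psi)$. For every null $\vartheta$, the matrices
\[
N_\vartheta(\psi):=\adj\{A_\vartheta(\iota)\}A_\vartheta(\psi)=\det\{A_\vartheta(\iota)\}\diag(F_j\psi),\qquad\psi\in\mathcal A,
\]
commute with one another. By Step 2, so do the $\Delta(\psi)$.

Modulo $\eps$, the matrix $\Delta(\psi_0)$ is diagonal with distinct entries. After conjugating $A_\eps$ and $B_\eps$ by a matrix of the form $I+\eps U$, we may assume that $\Delta(\psi_0)$ is diagonal. The differences of its diagonal entries are invertible in $\DD$, so every matrix that commutes with it is diagonal. Hence
\[
A_\eps(\psi)=P_\eps\diag(F_j\psi+\eps\dot F_j\psi)
\]
for linear functionals $\dot F_j$ on $\mathcal A$ with $\dot F_j\iota=0$.

Step 2 also gives $\det(I-P_\eps)=0$. Since $\adj(I-P)$ is a nonzero multiple of $\one\pi'$, this means that $\pi'\dot P\one=0$. Thus $\dot P\one=(I-P)v$ for some vector $v$, and $P_\eps(\one+\eps v)=\one+\eps v$. After a further conjugation by $\diag(\one+\eps v)$, we may assume that $\dot P\one=0$.

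The definition of $\dot m$ implies $m_\eps(\iota w)=m_\eps(w\iota)=m_\eps(w)$ and $m_\eps(\emptyset)=1$. By (\ref{rep}) and the surjectivity of $A_\eps$, we have $P_\eps B_\eps=B_\eps P_\eps=B_\eps$ and $\tr B_\eps=1$. The only vectors fixed by $P_\eps$ are the $\DD$-multiples of $\one$. Therefore $B_\eps=\one\pi_\eps'$, where $\pi_\eps'P_\eps=\pi_\eps'$ and $\pi_\eps'\one=1$. We have shown that
\begin{equation}\label{formal}
m^*(w)+\eps\dot m(w)=\pi_\eps'\prod_{k=1}^\ell\Big\{(P+\eps\dot P)\diag(F_j\psi_k+\eps\dot F_j\psi_k)\Big\}\one,\qquad w=\psi_1\cdots\psi_\ell.
\end{equation}
In other words, $\dot m$ is the derivative of the stationary moments in the direction $(\dot P,\dot F_1,\ldots,\dot F_M)$.

\emph{Step 4: the unrestricted model.}
Let $\bar F:=\sum_j\pi_jF_j$. Fix $j$, and choose $u\in\mathcal W$ with $\pi'A^*(u)P=e_j'$. By (\ref{formal}), there are constants $b_i$ such that
\[
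\dot F_j\psi=\dot m(u\psi)-\sum_ib_iF_i\psi\quad\text{for all }\psi\in\mathcal A.
\]
Lemma \ref{L-mix}(b) gives $|\dot m(u\psi)|\leq C\|S\|\,\|\psi\|_{L^2(\bar F)}$. Hence $\dot F_j\psi=\bar F(s_j\psi)$ for some $s_j\in L^2(\bar F)$ with $\bar Fs_j=0$. By (\ref{formal}) and Lemma \ref{L-score}, $S$ and $\mathsf S(\dot P,s)$ have the same inner product with every word, so they are equal.

The functions $a\,dF_j/d\bar F$, with $a$ bounded and $F_ja=0$, are dense in the mean-zero subspace of $L^2(\bar F)$. Indeed, a function orthogonal to all of them is constant $F_j$-almost everywhere, and hence $\bar F$-almost everywhere. Since $\mathsf S$ is continuous, $S$ is a limit of scores of null paths. Thus $S\in\mathcal T$.

\emph{Step 5: the normal models.}
Extend all maps complex-linearly, and write $N_t:=N_\vartheta(e^{\mathrm ity})$ for rational $t$. A normal characteristic function $\varphi$ satisfies the Kac--Bernstein equation $\varphi(s+t)\varphi(s-t)=\varphi(s)^2\varphi(t)\varphi(-t)$. Hence every null $\vartheta$ satisfies
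\[
\det\{A_\vartheta(\iota)\}^2N_{s+t}N_{s-t}=N_s^2N_tN_{-t}.
\]
Apply Step 2 to the real and imaginary parts of this equation. It shows that $q_j(t):=\dot F_j(e^{\mathrm ity})/F_j(e^{\mathrm ity})$ satisfies
\[
q_j(s+t)+q_j(s-t)=2q_j(s)+q_j(t)+q_j(-t)
\]
for rational $s$ and $t$. The odd part of $q_j$ then satisfies Jensen's equation, and the even part satisfies the parallelogram law. On the rationals, these parts are therefore multiples of $t$ and $t^2$, respectively. Since $q_j(-t)$ is the conjugate of $q_j(t)$, we have $q_j(t)=\mathrm i\dot\mu_jt-\dot v_jt^2/2$ with real $\dot\mu_j$ and $\dot v_j$. Thus $\dot F_j$ is the derivative of $N(\mu_j+h\dot\mu_j,\sigma_j^2+h\dot v_j)$ at $h=0$.

In the homoscedastic model, we also have $N_1N_{-1}=M^{-1}\tr(N_1N_{-1})I$. By Step 2, $e^{-\sigma^2}(1-\eps\dot v_j)$ does not depend on $j$, so the $\dot v_j$ are equal. In both models, (\ref{formal}) and Lemma \ref{L-score} show that $S$ is the score of a null path.
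\end{proof}

\begin{proof}[Proof of Proposition \ref{P-main}]
For each $q$, fix a countable family of admissible functions $\chi$ that is dense, for locally uniform convergence, in the continuous functions from $\RR^q$ to $[0,1]$. Enumerate the designs formed from these functions and from $\mathcal R$, and denote their tests by $\phi_n^j$, $j=1,2,\ldots$.

By Proposition \ref{P-hedge}(b) and Lemma \ref{L-mix}(c), for fixed $i$ and $j$ the quantity $d_n(i,j):=\E_\PP|\phi_n^i-\phi_n^j|$ converges as $n\to\infty$, uniformly over each $\mathcal P_\kappa$. Put $n_1:=\lfloor n^{1/4}\rfloor$ and $n_2:=n-n_1^2$. We can therefore choose $J_n\to\infty$ so slowly that $J_n=o(n_1)$ and
\begin{equation}\label{slow}
\sup_{\PP\in\mathcal P_{1/J_n}}\ \max_{i,j\leq J_n}|d_{n_1}(i,j)-d_{n_2}(i,j)|\to0.
\end{equation}

Divide the first $n_1^2$ observations into $n_1$ subsamples of length $n_1$. Let $\hat\jmath$ be the smallest $j\leq J_n$ that minimizes the average of $|\phi_{n_1}-\phi_{n_1}^j|$ over these subsamples. Define $\phi_n^\dagger$ as the test $\phi_{n_2}^{\hat\jmath}$ applied to the last $n_2$ observations. Given $\mathcal F_{n_1^2}$, these observations have a law in $\mathcal P$, so part (a) follows from Proposition \ref{P-hedge}(a).

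For part (b), fix $\PP^*$ and $\delta>0$. We first claim that, for some $i$,
\begin{equation}\label{approx}
\limsup_{n\to\infty}\E|\phi_n-\phi_n^i|<\delta.
\end{equation}
Take $g$ and $S_1,\ldots,S_q$ from the definition of a score-based test, with a tolerance $\delta'$. By Proposition \ref{P-span}, the $S_a$ can be approximated in $\mathcal H$ by gradients from $\mathcal R$. Approximating $g$ as well, we obtain a design in the list with $\limsup\E|\phi_n-\chi(\nu_n(c))|<2\delta'$. Since $\E\phi_n\to\alpha$, we have $|\bar\chi_\Sigma-\alpha|<2\delta'$, and so $\sup|\chi_\Sigma-\chi|\leq C\delta'$. For small $\delta'$, (\ref{approx}) follows from Proposition \ref{P-hedge}(b).

By Lemma \ref{L-mix}(a), each average in the definition of $\hat\jmath$ has variance $O(1/n_1)$. As $J_n=o(n_1)$, all $J_n$ averages are simultaneously within $o_p(1)$ of their means. By (\ref{approx}), with probability approaching one, $\hat\jmath$ is therefore an index $j$ for which $\E|\phi_{n_1}-\phi_{n_1}^j|<\delta$. For such $j$ and large $n$, the triangle inequality and (\ref{slow}) give $d_{n_2}(i,j)<3\delta$.

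Let $\tilde\phi_n^i$ denote $\phi_{n_2}^i$ applied to the last $n_2$ observations. By Lemma \ref{L-mix}(a), the conditional law of these observations has density at most $C$ with respect to their stationary law. Hence $\limsup\E|\phi_n^\dagger-\tilde\phi_n^i|\leq3C\delta$. Also, $\tilde\phi_n^i-\phi_n^i=o_p(1)$, because both tests equal $\chi_\Sigma(\nu_n(c))+o_p(1)$. Combining these facts with (\ref{approx}) gives $\limsup\E|\phi_n^\dagger-\phi_n|\leq(3C+1)\delta$. Since $\delta$ is arbitrary, $\phi_n^\dagger-\phi_n\to0$ in $\PP^*$-probability, and hence under every contiguous sequence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C-env}]
For part (a), let $\PP_n$ be the law at $h=n^{-1/2}$ on a null path with score $S_0$. By Le Cam's third lemma, $\log(dQ_n/d\PP_n)$ converges under $\PP_n$ to $N(-\|S-S_0\|^2/2,\|S-S_0\|^2)$. The Neyman--Pearson lemma bounds the limiting power by $\Phi(\|S-S_0\|-z_\alpha)$, and the infimum over $S_0$ is the stated bound. If $S^\perp=0$, the constant test attains it. Otherwise, the test that rejects when $\nu_n(S^\perp)>z_\alpha\|S^\perp\|$ attains it and is score-based, so Proposition \ref{P-main} applies.

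For part (b), note that every $S\in\mathcal H$ is the score of some sequence: take $dQ_n/d\PP^*$ proportional to $\min\{e^{\nu_n(S)},a_n\}$, with $a_n\to\infty$ slowly. Let $S_1,S_2,\ldots$ be an orthonormal basis of $\mathcal T^\perp$. Along a subsequence, $(\phi_n,\nu_n(S_1),\nu_n(S_2),\ldots)$ converges in distribution to $(\phi,Z_1,Z_2,\ldots)$, where the $Z_i$ are independent standard normal. Put $g(Z):=\E[\phi\mid Z_1,Z_2,\ldots]$. Le Cam's third lemma gives
\[
\beta(S^\perp)=\E\Big[g(Z)\exp\Big(\sum_i\langle S,S_i\rangle Z_i-\tfrac12\|S^\perp\|^2\Big)\Big].
\]
Choose continuous $[0,1]$-valued functions $g_j(Z_1,\ldots,Z_j)$ that tend to $g$ in $L^1$. If $j_n\to\infty$ slowly enough, the tests $g_{j_n}(\nu_n(S_1),\ldots,\nu_n(S_{j_n}))$ are score-based. Their limiting power against a score $S$ is the displayed expectation, because the component of $\nu_n(S)$ in $\mathcal T$ is asymptotically independent of the $\nu_n(S_i)$. The result follows from Proposition \ref{P-main}.
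\end{proof}

\begin{proof}[Proof of Corollary \ref{C-split}]
We first show that both alternatives are contiguous to $\PP^*$. The unlabeled chain has the same law as under $\PP^*$. It therefore suffices to bound the second moment of the likelihood ratio conditional on that chain. Put $\lambda:=\lambda_n/\sigma_1$.

For $H_{1n}^a$, this moment is $\E\exp(\lambda^2\sum_{k:X_k=1}\zeta_k\tilde\zeta_k)$, where $\tilde\zeta$ is an independent copy of the labels. Given the past, each product $\zeta_k\tilde\zeta_k$ has mean either zero or $\varrho^2$ times the previous product. The sum is therefore the terminal value of a mean-zero martingale with increments bounded by $2/(1-\varrho^2)$. By the Azuma--Hoeffding bound, the moment is at most $\exp\{2n\lambda^4/(1-\varrho^2)^2\}$, which is bounded.

For $H_{1n}^b$, let $\mathrm{He}_k$ be the Hermite polynomials. The standardized distribution of regime 1 gives $\mathrm{He}_k$ the mean $\lambda^k\mathrm{He}_k(1)$ for even $k$ and mean zero for odd $k$. We have $\mathrm{He}_2(1)=0$, and $\mathrm{He}_k(1)^2/k!$ is bounded by Cram\'er's inequality. The chi-square divergence from $F_1$ is thus $O(\lambda^8)=O(1/n)$, and the second moment is again bounded.

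The normal densities and their derivatives with respect to the mean are linearly independent across distinct regimes. For part (a), we can thus choose $\psi\in\mathcal A$ with $F_j\psi=0$ for all $j$ and $\partial_\mu F_1\psi\neq0$. Take $c:=\psi\psi$. For part (b), choose $\psi$ with $F_j\psi=\partial_\mu F_j\psi=\partial_\mu^2F_j\psi=0$ for all $j$ and $\partial_\mu^4F_1\psi\neq0$, and take $c:=\psi$. In each case, the mean of $c$ has derivative zero along every null path of the relevant model, so $c\in\mathcal T^\perp$. The $c[k]$ are uncorrelated under $\PP^*$, so $\|c\|^2=\E c[0]^2>0$.

Under the two alternatives, $\sqrt n\,\E c[0]$ converges to
\[
\pi_1P_{11}\varrho h^2(\partial_\mu F_1\psi)^2\qquad\text{and}\qquad-\pi_1h^4\,\partial_\mu^4F_1\psi/12,
\]
respectively. Change the sign of $c$ if necessary, so that this limit, say $\delta_h$, is positive. The long-run variance of $c$ converges to $\|c\|^2$. By Lemma \ref{L-mix}(c) for $M+1$ regimes, the test that rejects when $n^{-1/2}\sum_kc[k]>z_\alpha\|c\|$ has limiting power $\Phi(\delta_h/\|c\|-z_\alpha)$. This test is score-based, and Proposition \ref{P-main} completes the proof.
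\end{proof}

\begin{proof}[Proof of Proposition \ref{P-select}]
By Proposition \ref{P-mds}(a), $\mathcal E^i(M^*,\gamma^*)$ is a positive martingale with mean one along the multiples of $N$. By Ville's inequality, it ever reaches $2^i/\alpha$ with probability at most $2^{-i}\alpha$. Summing over $i$ proves part (a).

For part (b), fix $M<M^*$, and let $m_\gamma$ be the moment functional of the stationary process $U_k(\gamma)$. We show that $m_\gamma$ violates an $M$-regime identity for every $\gamma\in\Gamma$. For $\gamma=\gamma^*$, Step 1 of the proof of Proposition \ref{P-span} gives a matrix $[m_\gamma(u_aw_bv_a)]$ equal to the identity matrix of order $(M^*)^2>M^2$. This violates the first identity in (\ref{minors}).

Let $\gamma\neq\gamma^*$, and suppose that all determinants of the second type in (\ref{minors}) vanish at $m_\gamma$. Consider the signed measures $\E[u\,\mathbb I\{U_0(\gamma)\in\cdot\}]$, where $u$ is a word evaluated at the residuals immediately before date 0. They span a space of dimension at most $M$. By Assumption \ref{A-AR}(b), the past residuals generate the same $\sigma$-field as the past observations and as the past errors. The words span a dense subspace of $L^1$ on this $\sigma$-field. Hence the conditional laws of $U_0(\gamma)$, given past events of positive probability, all lie in one finite-dimensional space. The probability measures in such a space form a compact set in total variation, so they are tight.

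On the other hand, $U_0(\gamma)=U_0+T$, where $T:=\sum_i(\gamma_i^*-\gamma_i)Y_{-i}$. If $i$ is the first lag with $\gamma_i\neq\gamma_i^*$, then $T$ equals $(\gamma_i^*-\gamma_i)U_{-i}$ plus a function of earlier errors. By Assumption \ref{A-AR}(c) and the positivity of $P$, $T$ is unbounded. Given the past event $\{|T|>t\}$, the law of $U_0$ is a mixture of the $F_j$. The corresponding laws of $U_0(\gamma)$ are therefore not tight as $t\to\infty$, which is a contradiction.

Thus, for each $\gamma$, some $R\in\mathcal R$ has $R(m_\gamma)\neq0$. By (\ref{D-avg}) and the ergodic theorem, $D[0]\to R(m_\gamma)$ in probability as $L\to\infty$. Hence some triple has $\E\log(1+\eta D[0])>0$. By continuity and dominated convergence, the infimum of $\log(1+\eta D[0])$ over a small neighborhood of $\gamma$ also has a positive mean. The observations are a factor of a mixing process, so the ergodic theorem applies along the multiples of $N$. It shows that $\mathcal E_n^i(M,\cdot)\to\infty$ almost surely, uniformly on this neighborhood. Finitely many such neighborhoods cover $\Gamma$, and part (b) follows.
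\end{proof}

\subsection{Auxiliary results}

The first lemma collects standard consequences of Doeblin's condition.

\begin{lemma}\label{L-mix}
The following hold for $\PP\in\mathcal P_\kappa$, with $C$ and $\rho<1$ depending only on $\kappa$.

(a) For $s\geq0$, the law of $\{(X_j,Y_j)\}_{j>k+s}$ given $\mathcal F_k$ has a density with respect to its unconditional law, and this density is within $C\rho^s$ of one.

(b) If $f$ depends on $\ell$ consecutive observations, then $\|f\|^2$ and $\E\nu_n(f)^2$ are at most $C\ell\,\E f^2$. Moreover, $\E\nu_n(f)^2\to\|f\|^2$ and $\nu_n(f)\overset{d}{\to}N(0,\|f\|^2)$.

(c) Let $f$ range over uniformly bounded vector functions of $\ell$ consecutive observations, with long-run variance $\Sigma_f$. Then $\E|\nu_n(f)|^4$ is bounded, and the bounded Lipschitz distance between the law of $\nu_n(f)$ and $N(0,\Sigma_f)$ tends to zero, uniformly in $f$ and $\PP$.
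\end{lemma}

\begin{proof}[Proof of Lemma \ref{L-mix}]
Doeblin's bound gives $|(P^s)_{ij}-\pi_j|\leq(1-\kappa)^s$, and $\pi_j\geq\kappa$. This proves part (a). Functions separated by $s$ dates therefore have correlation at most $C\rho^s$, which gives the variance statements in part (b).

For part (c), let $f$ be centered and depend on $Y_1,\ldots,Y_\ell$. The variable $G_k:=\sum_{j>k-\ell}\E[f[j]\mid\mathcal F_k]$ is uniformly bounded by part (a), and $f[k-\ell]+G_k-G_{k-1}$ is a bounded stationary martingale difference. Its conditional variance is a bounded function of the preceding $\ell$ values of $(X_j,Y_j)$. By part (a), the average of these conditional variances converges to $\Sigma_f$ in $L^2$, uniformly. Burkholder's inequality gives the moment bound. The martingale central limit theorem, applied along arbitrary sequences of $f$ and $\PP$, gives the normal approximation. The limit law in part (b) follows by truncation.
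\end{proof}

The second lemma uses two published facts about stationary hidden Markov models with positive transition probabilities. The first is exponential forgetting \citep[Corollary 1 and Lemma 9]{dmr04}. Conditional probabilities of the regimes near a given date change by at most $C\rho^r$ when observations more than $r$ dates away are added to the conditioning window. This bound does not depend on the regime densities.

The second is local asymptotic normality \citep[Lemmas 1 and 2]{brr98}. Consider a twice continuously differentiable one-parameter family whose regime densities have a common support. Suppose that the first two derivatives of the densities are locally dominated by integrable functions, and that those of the log-densities have local suprema in $L^2$ and $L^1$, respectively. Then $n^{-1/2}$ times the score of $(Y_1,\ldots,Y_n)$ converges to $N(0,I)$ for some $I\geq0$, and $n^{-1}$ times the second derivative of the log-likelihood converges in probability to $-I$ along any sequence tending to the true value. All null paths satisfy these conditions.

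\begin{lemma}\label{L-score}
Let $\PP^*$ be regular, and let $\bar F:=\sum_j\pi_jF_j$. There is a bounded linear map $\mathsf S(\dot P,s)\in\mathcal H$, defined for $\dot P\one=0$ and mean-zero $s_1,\ldots,s_M\in L^2(\bar F)$, with the following properties. For every word $w$, $\langle\mathsf S(\dot P,s),w[0]\rangle$ is the coefficient of $\eps$ on the right-hand side of (\ref{formal}), with $\dot F_j\psi=\bar F(s_j\psi)$. The laws at $h=n^{-1/2}$ on a null path with this derivative have score $\mathsf S(\dot P,s)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L-score}]
Let $g_j:=dF_j/d\bar F$, so that $0<g_j\leq1/\pi_j$ and $\sum_jg_j\geq1$. Define the complete-data score
\[
\Lambda_k:=\dot P_{X_{k-1}X_k}/P_{X_{k-1}X_k}+s_{X_k}(Y_k)/g_{X_k}(Y_k).
\]
Let $p_{ij}$ be the probability that $(X_{-1},X_0)=(i,j)$, given the observations from date $-r$ to date $r'$ other than $Y_0$. By Bayes' rule,
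\[
\E[\Lambda_0\mid Y_{-r},\ldots,Y_{r'}]=\frac{\sum_{i,j}p_{ij}\{g_j(Y_0)\dot P_{ij}/P_{ij}+s_j(Y_0)\}}{\sum_{i,j}p_{ij}\,g_j(Y_0)}.
\]
Positivity of $P$ bounds $\sum_ip_{ij}$, and hence the denominator, away from zero. By exponential forgetting, enlarging the window changes this expression by at most $C\rho^{\min\{r,r'\}}\{|\dot P|+\sum_j|s_j(Y_0)|\}$. By Lemma \ref{L-mix}(b), the functions $f^r:=\E[\Lambda_0\mid Y_{-r},\ldots,Y_r]$ therefore satisfy
\[
\|f^{r+1}-f^r\|\leq C\sqrt r\,\rho^r\Big(|\dot P|+\sum_j\|s_j\|_{L^2(\bar F)}\Big),\qquad r\geq1.
\]
Their limit $\mathsf S(\dot P,s)$ is linear and bounded. The same bounds give
\[
n^{-1/2}\sum_{k=1}^n\E[\Lambda_k\mid Y_1,\ldots,Y_n]-\nu_n(\mathsf S)\to0\quad\text{in }L^2.
\]

On a null path, Fisher's identity shows that the sum in this display is the score of $(Y_1,\ldots,Y_n)$, up to a bounded term from the initial distribution. Hence $I=\|\mathsf S\|^2$, and local asymptotic normality gives (\ref{LAN}).

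Taking covariances with $\nu_n(w[0])$ gives $\langle\mathsf S,w[0]\rangle=\sum_k\E(\Lambda_kw[0])$. For a word of length $\ell$, the terms with $k>\ell$ vanish. The terms with $1\leq k\leq\ell$ give the derivative of the matrix product in (\ref{formal}). The terms with $k\leq0$ sum to $\sum_{j\geq0}\pi'\dot PP^jA_\vartheta(w)\one$, which is the contribution of the derivative of $\pi$. This proves the formula for null paths. Both sides are continuous in $s$, and the paths $(1+ha_j)\,dF_j$ give a dense set of values of $s$, as shown at the end of Step 4 above. The formula therefore holds for all $s$.
\end{proof}

\end{document}
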